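\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[algo2e,ruled]{algorithm2e}
\usepackage[colorlinks=true,citecolor=black,linkcolor=black]{hyperref}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\cN{\mathcal{N}}
\def\cP{\mathcal{P}}
\newcommand\norm[1]{\lVert #1\rVert}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}

\title{Independent Function, Gradient and Hessian Samples in Nonconvex Optimization:
The Optimal Trade-off in Every Fixed Dimension $m\ge 24$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to constant factors, all combinations of sample budgets with which an $\epsilon$-stationary point of a nonconvex function can be found with probability $2/3$. The objective has Lipschitz derivatives of orders $1,\dots,q$, and its derivatives of orders $0,\dots,q$ are available through unbiased oracles of bounded variance. Every call uses a fresh sample, $\epsilon$ is small, and the dimension is any fixed $m\ge24$. For $q=2$, a budget of $N_0$ function, $N_1$ gradient and $N_2$ Hessian samples suffices if and only if $N_1\bar N_2\gtrsim\epsilon^{-6}$ or $N_0\bar N_2^{\,3}\gtrsim\epsilon^{-12}$, where $\bar N_2$ is $N_2$ clipped to $[\epsilon^{-5/2},\epsilon^{-4}]$. In this model, therefore, the sample counts $(\epsilon^{-9/2},\epsilon^{-7/2},\epsilon^{-5/2})$ of stochastic adaptive cubic regularization cannot all be improved. Function values alone require $\Theta(\epsilon^{-9/2})$ samples, whereas function values and Hessians, without any gradients, attain the optimal total of $\Theta(\epsilon^{-3})$. The lower bounds apply to all randomized algorithms. The upper bounds hold in every fixed dimension and, for $q\ge2$, also give approximate second-order stationarity.
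\end{abstract}

\section{Introduction}

We ask how many samples are needed to find a point with $\norm{\nabla\phi(x)}\le\epsilon$ for the problem
\[
\min_{x\in\R^m}\phi(x),
\]
when $\phi$ need not be convex and can only be observed with noise. Fix an integer $q\ge1$. We write $\nabla^i\phi$ for the symmetric tensor of $i$th derivatives, with $\nabla^0\phi=\phi$, and we use operator norms for tensors.

\begin{assumption}\label{ass}
$\phi$ is $q$ times continuously differentiable, $\nabla^i\phi$ is $L$-Lipschitz for $1\le i\le q$, and $\phi(0)-\inf\phi\le\Delta$.
\end{assumption}

{\bf Sampling oracle of order $i$} ($0\le i\le q$). On input $x$, the oracle returns a random symmetric tensor $H$ with
\[
\E H=\nabla^i\phi(x)\qquad\text{and}\qquad \E\norm{H-\nabla^i\phi(x)}^2\le v^2 .
\]
Given $x$, the answer is independent of the past. We call $H$ a \emph{sample of order $i$}.

The standard example is $\phi(x)=\E_d[l(x,d)]$, where a call returns $\nabla_x^i l(x,d)$ for a newly drawn $d$. Evaluating the same $d$ at several points (common random numbers) is outside this model. The quantities $m,q$ and $\Delta,L,v>0$ are fixed. Constants, including those in $O(\cdot)$, $\Theta(\cdot)$ and $\gtrsim$, may depend on them and on nothing else. The letter $C$ denotes a constant that may change from line to line.

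\begin{definition}[Feasible budget]
A vector $N=(N_0,\dots,N_q)$ of nonnegative integers is \textbf{feasible} for $\epsilon$ if some randomized algorithm does the following. It never takes more than $N_i$ samples of order $i$. For every $\phi$ satisfying Assumption~\ref{ass} and all oracles as above, it returns $\hat x$ with $\norm{\nabla\phi(\hat x)}\le\epsilon$ with probability at least $2/3$.
\end{definition}

\medskip\noindent\textbf{Related work.}
Scheinberg and Xie \cite{SX} analyze stochastic adaptive regularization with cubics (SARC) for $q=2$, with the dimension treated as a constant and with sub-exponential function noise. They obtain bounds of $O(\epsilon^{-9/2})$ function samples, $O(\epsilon^{-7/2})$ gradient samples and $O(\epsilon^{-5/2})$ Hessian samples. The exponent $7/2$ also appears for the non-adaptive cubic method of \cite{TSJ}, and $9/2$ for the regularized trust-region method of \cite{HST}. For $q=1$, stochastic trust-region and step search methods use $O(\epsilon^{-6})$ function samples and $O(\epsilon^{-4})$ gradient samples \cite{JSX}. These results leave open which counts are necessary, and at what rate one kind of sample can replace another.

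The closest earlier work is that of Arjevani et al.\ \cite{ACD20}. They update a gradient estimate by integrating sampled Hessians along the iterates and reach a total of $O(\epsilon^{-3})$ samples. They also prove lower bounds of order $\epsilon^{-3}$ with Hessians and $\epsilon^{-7/2}$ without them. The dependence of their bounds on the two variances reflects the gradient--Hessian branch of the trade-off below. For $q=1$, the lower bound $\epsilon^{-4}$ on gradient samples is proved in \cite{ACD23}. These lower bounds build on \cite{CDHS} and need a dimension that grows with $1/\epsilon$. They do not apply in fixed dimension, where a bounded number of accurate function values determines a gradient.

With exact oracles, trade-offs between gradients and Hessians are studied in \cite{ABSZ,WZZ}. Lower bounds in fixed dimension go back to \cite{Vav,BM,HZ}. Recent work shows that gradient descent is optimal in fixed dimension \cite{ZLS,FD} and determines the complexity of box-constrained problems with an exact second-order oracle \cite{SB}. These bounds count exact queries and do not account for the cost of averaging out noise.

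\medskip\noindent\textbf{Our contributions.}
We describe the whole set of feasible budgets. For a length $\rho>0$, let
\[
\cN_i(\rho)=\epsilon^{-3}\rho^{\,2i-3}.
\]
A descent path of slope $\epsilon$ consists of up to about $1/(\epsilon\rho)$ pieces of length $\rho$. Detecting a change of slope of size $\epsilon$ on one piece takes about $\rho^{2i-2}/\epsilon^2$ samples of order $i$. The product of these two numbers is $\cN_i(\rho)$. Thus orders $0$ and $1$ are cheap at long lengths, and orders $2$ and higher are cheap at short lengths. Below the length $\epsilon^{1/q}$, smoothness makes sampling unnecessary.

\begin{definition}[Covering budget]\label{def:cover}
A budget $N$ is \textbf{$\kappa$-covering} if there is $\rho\in[\epsilon^{1/q},1/\epsilon]$ such that
\begin{description}
\item[(A)] $N_j\ge\kappa\,\cN_j(\rho)$ for some $j\in\{0,1\}$, and
\item[(B)] either $\rho=\epsilon^{1/q}$, or $N_k\ge\kappa\,\cN_k(\rho)$ for some $k\in\{2,\dots,q\}$.
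\end{description}
\end{definition}

Our main result, Theorem~\ref{thm:main}, gives constants $0<c<C$ with the following properties for all small $\epsilon$.
\begin{enumerate}
\item In every fixed dimension, each $C$-covering budget is feasible. The algorithm uses at most two of the oracles and does not need to know $\Delta$, $L$ or $v$.
\item In every fixed dimension $m\ge24$, each feasible budget is $c$-covering.
\end{enumerate}
There is no logarithmic gap. In particular, for $m\ge24$ the complexity with noisy function values alone is $\Theta(\epsilon^{-3-3/q})$, which is $\epsilon^{-6}$ for $q=1$ and $\epsilon^{-9/2}$ for $q=2$. Adding gradient samples lowers it to $\Theta(\epsilon^{-3-1/q})$. Adding samples of any single order $k\ge2$ instead lowers it to $\Theta(\epsilon^{-3})$, which is optimal even with all oracles available. To our knowledge, the characterization, the lower bound for function values, and the gradient-free $\epsilon^{-3}$ rate have not been published before.

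\medskip\noindent\textbf{Paper structure.}
Section~\ref{sec:upper} presents and analyzes the algorithm. Section~\ref{sec:lower} constructs hard functions and proves one inequality on the budget for each length $\rho$. Section~\ref{sec:sample} combines the two and compares the result with SARC.

\section{A Two-Scale Method}\label{sec:upper}

The method takes steps of length at most $\eta$ using polynomial models. It recomputes the low-degree part of the model once every $S$ steps, from samples of order $j\in\{0,1\}$ spread over a ball of radius $R=S\eta$. In between, it updates that part with samples of order $k\ge2$. Interpolation models are standard in derivative-free optimization \cite{CSV}. For $k=2$, the update is the Hessian-based gradient update of \cite{SRH,ACD20}. We also use this update to remove the bias of interpolation on a wide ball, which is what makes function values efficient.

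Let $B(c,r)$ be the closed ball, and let $\cP$ be the space of polynomials on $\R^m$ of degree at most $q$. Put $|P|_{c,r}=\max_{B(c,2r)}\norm{\nabla P}$. Let $T_x$ and $A_x$ be the Taylor polynomials of $\phi$ at $x$ of degrees $q$ and $k-1$, respectively.

\emph{Interpolation.} Fix $z_1,\dots,z_M\in B(0,1)$ such that no nonzero element of $\cP$ vanishes at all of them. For $0\le i\le q$, the map $P\mapsto(\nabla^iP(z_a))_{a\le M}$ is injective on the polynomials in $\cP$ that have no terms of degree below $i$. Fix a linear left inverse $\Lambda^i$, and define
\[
\Lambda^i_{c,r}(y)(x)=r^i\,\Lambda^i(y)\big((x-c)/r\big),\qquad y=(y_1,\dots,y_M).
\]

\emph{Transport.} Given $x,x'$, draw $u$ uniformly from the segment $[x,x']$, take a sample $H$ of order $k$ at $u$, and form the polynomial
\[
z\longmapsto \frac{1}{(k-1)!}\,H[x'-x,\,z-u,\dots,z-u].
\]
Let $\tau_b(x,x')$ be the average of $b$ independent copies of this polynomial.

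\begin{algorithm2e}[ht]
\caption{Two-Scale Method}\label{alg}
\begin{description}
\item[Input:] $\eta\in(0,1]$, an integer $S\ge1$, and orders $j\in\{0,1\}$, $k\in\{2,\dots,q\}$. Set $x_0=0$, $R=S\eta$, $b_i=\lceil R^{2i-2}\eta^{-2q}\rceil$, $b=\lceil b_k/S\rceil$ and $n=S\lceil\eta^{-q}/R\rceil$.
\item[Repeat for $t=0,\dots,n-1$:]\
\item[\quad 1. Refresh:] If $S$ divides $t$, let $u_a=x_t+Rz_a$. Let $y_a$ be the average of $b_j$ samples of order $j$ at $u_a$, minus $\nabla^j[\tau_{b_k}(x_t,u_a)](u_a)$. Set $\hat A_t=\Lambda^j_{x_t,R}(y)$.
\item[\quad 2. Complete the model:] Let $y'_a$ be the average of $b$ samples of order $k$ at $x_t+\eta z_a$. Set $P_t=\hat A_t+\Lambda^k_{x_t,\eta}(y')$.
\item[\quad 3. Step:] Let $x_{t+1}$ minimize $P_t$ on $B(x_t,\eta)$, and set $\theta_t=P_t(x_t)-P_t(x_{t+1})+\eta^{q+1}$. Let $x_t^+$ minimize $P_t(z)+\theta_t\norm{z-x_t}^2/\eta^2$ on the same ball.
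\item[\quad 4. Transport:] Set $\hat A_{t+1}=\hat A_t+\tau_b(x_t,x_{t+1})$.
\item[Output:] $\hat x=x_t^+$ for a uniformly random $t\in\{0,\dots,n-1\}$.
\end{description}
\end{algorithm2e}

The \emph{one-oracle version} of Algorithm~\ref{alg} uses only order $j$. It takes $S=1$, omits Steps 1, 2 and 4, and sets $P_t=\Lambda^j_{x_t,\eta}(y)$, where $y_a$ is the average of $b_j$ samples of order $j$ at $x_t+\eta z_a$.

\subsection{Deterministic Properties of Algorithm \ref{alg}}

Assumption~\ref{ass} gives the Taylor bounds
\begin{equation}\label{taylor}
\norm{\nabla^i(\phi-T_x)}\le L\eta^{q+1-i}\quad\text{on }B(x,\eta),\qquad 0\le i\le q,
\end{equation}
and also $\norm{\nabla^k\phi}\le L$ for $2\le k\le q$.

\begin{lemma}[Stability of interpolation]\label{lem:interp}
Let $P\in\cP$ and $y_a=\nabla^iP(c+rz_a)$. Then $\Lambda^i_{c,r}(y)$ is $P$ minus its Taylor terms at $c$ of degree below $i$. For arbitrary data $y$,
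\[
|\Lambda^i_{c,r}(y)|_{c,r}\le Cr^{i-1}\max_a\norm{y_a}.
\]
Moreover, $\norm{\nabla^2P}\le C|P|_{c,r}/r$ on $B(c,r)$.
\end{lemma}
\begin{proof}
For $c=0$ and $r=1$, the first claim is the definition of $\Lambda^i$, and the others hold because the spaces are finite dimensional. The general case follows by the substitution $x=c+rz$.
\end{proof}

Define the model error
\[
e_t=\max_{B(x_t,\eta)}\Big(\norm{\nabla(P_t-\phi)}+\eta\norm{\nabla^2(P_t-\phi)}\Big),
\]
where the second term is omitted if $q=1$.

\begin{lemma}[Small model decrease gives a nearly stationary point]\label{lem:step}
For every realization and every $t$,
\[
\theta_t\le\phi(x_t)-\phi(x_{t+1})+\eta e_t+\eta^{q+1}.
\]
With $Z_t=2\theta_t/\eta+e_t$, we have $\norm{\nabla\phi(x_t^+)}\le Z_t$ and, if $q\ge2$, $\lambda_{\min}(\nabla^2\phi(x_t^+))\ge-Z_t/\eta$.
\end{lemma}
\begin{proof}
The first inequality follows by integrating $\nabla(P_t-\phi)$ along the step. On the boundary of $B(x_t,\eta)$, the penalized model in Step 3 is at least $P_t(x_{t+1})+\theta_t>P_t(x_t)$. Hence $x_t^+$ is an interior minimizer. Its optimality conditions give $\norm{\nabla P_t(x_t^+)}\le2\theta_t/\eta$ and $\nabla^2P_t(x_t^+)\succeq-(2\theta_t/\eta^2)I$. The definition of $e_t$ transfers these bounds to $\phi$.
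\end{proof}

\subsection{Stochastic Properties of Algorithm \ref{alg}}

After rescaling, each seminorm used below is a fixed seminorm on a fixed finite-dimensional space. It is therefore within constant factors of a seminorm given by a quadratic form. So, up to a constant factor, the second moment of a sum of martingale differences is at most the sum of their second moments.

\begin{lemma}[Transport is unbiased]\label{lem:transport}
The error $\delta=\tau_b(x,x')-(A_{x'}-A_x)$ has mean zero. If $x,x'\in B(c,R)$, then
\[
\E\max_{B(c,2R)}\norm{\nabla^i\delta}^2\le C\norm{x'-x}^2R^{2(k-1-i)}/b,\qquad i=0,1.
\]
\end{lemma}
\begin{proof}
Let $u=x+s(x'-x)$. When $A_u(z)=\sum_{i<k}\nabla^i\phi(u)[z-u,\dots,z-u]/i!$ is differentiated in $s$, the sum telescopes to
\[
\frac{d}{ds}A_u(z)=\frac{1}{(k-1)!}\nabla^k\phi(u)[x'-x,z-u,\dots,z-u].
\]
Integration over $s\in[0,1]$ shows that $\E\delta=0$. For $z\in B(c,2R)$ we have $\norm{z-u}\le3R$. The $i$th derivative of one copy is therefore at most $C\norm H\norm{x'-x}R^{k-1-i}$ on that ball. Since $\E\norm H^2\le2L^2+2v^2$, averaging $b$ copies gives the bound.
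\end{proof}

\begin{lemma}[Models are accurate in expectation]\label{lem:model}
In both versions of Algorithm~\ref{alg}, $\E e_t\le C\eta^q$ for all $t$.
\end{lemma}
\begin{proof}
By \eqref{taylor} and the last claim of Lemma~\ref{lem:interp}, it suffices to prove
\begin{equation}\label{goal}
\E|P_t-T_{x_t}|_{x_t,\eta}^2\le C\eta^{2q}.
\end{equation}
The seminorm ignores additive constants. In the one-oracle version, Lemma~\ref{lem:interp} and \eqref{taylor} bound the left side by $C\eta^{2j-2}(1/b_j+\eta^{2(q+1-j)})\le C\eta^{2q}$.

For the main version, let $t_0\le t$ be the time of the last refresh, and let $c=x_{t_0}$. Since $j\le k-1$, we have $\nabla^jA_{u_a}(u_a)=\nabla^j\phi(u_a)$. By Lemma~\ref{lem:transport}, the datum $y_a$ in Step 1 therefore has conditional mean exactly $\nabla^jA_c(u_a)$. Its mean squared error is at most $C(1/b_j+R^{2k-2j}/b_k)$. Lemma~\ref{lem:interp} now gives
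\[
\E|\hat A_{t_0}-A_c|_{c,R}^2\le C\big(R^{2j-2}/b_j+R^{2k-2}/b_k\big)\le C\eta^{2q}.
\]
The iterates $x_{t_0},\dots,x_t$ lie in $B(c,R-\eta)$. The transport errors added since time $t_0$ are martingale differences, and there are fewer than $S$ of them. In the seminorm $|\cdot|_{c,R}$, their sum has second moment at most
\[
CS\eta^2R^{2k-4}/b\le CR^{2k-2}/b_k\le C\eta^{2q}.
\]
Since $B(x_t,2\eta)\subset B(c,2R)$, we obtain $\E|\hat A_t-A_{x_t}|^2_{x_t,\eta}\le C\eta^{2q}$.

Finally, Lemma~\ref{lem:interp} and \eqref{taylor} give
\[
\E\big|\Lambda^k_{x_t,\eta}(y')-(T_{x_t}-A_{x_t})\big|^2_{x_t,\eta}\le C\eta^{2k-2}\big(1/b+\eta^{2(q+1-k)}\big)\le C\eta^{2q},
\]
because $\eta^{2k-2}/b\le S\eta^{2k-2}/b_k\le R^{2k-2}/b_k$. Adding the two parts proves \eqref{goal}.
\end{proof}

\subsection{Accuracy and Sample Counts}

\begin{theorem}\label{thm:upper}
Let Assumption~\ref{ass} hold, with any $m\ge1$, and suppose $R\le\eta^{-q}$. For each order $i$ that it uses, either version of Algorithm~\ref{alg} takes at most $C\eta^{-3q}R^{2i-3}$ samples. There is a constant $C_1\ge2$ such that, with probability at least $2/3$,
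\[
\norm{\nabla\phi(\hat x)}\le C_1\eta^q\qquad\text{and, if $q\ge2$,}\qquad\lambda_{\min}(\nabla^2\phi(\hat x))\ge-C_1\eta^{q-1}.
\]
\end{theorem}
\begin{proof}
Sum the first inequality of Lemma~\ref{lem:step} over $t$. Lemma~\ref{lem:model} and $n\ge\eta^{-(q+1)}$ give
\[
\frac1n\sum_t\E\theta_t\le\frac\Delta n+C\eta^{q+1}\le C\eta^{q+1}.
\]
Hence $\E Z_t\le C\eta^q$ for the random output index. Markov's inequality and Lemma~\ref{lem:step} prove the accuracy claim.

Since $\eta\le R\le\eta^{-q}$, we have $R^{2j-2}\eta^{-2q}\ge1$, $R^{2k-2}\eta^{-2q}\ge S$ and $\eta^{-q}/R\ge1$. Thus each ceiling in the algorithm costs at most a factor $2$. There are at most $2\eta^{-q}/R$ blocks of $S$ iterations. Each block takes $Mb_j$ samples of order $j$ and at most $Mb_k+(M+1)Sb\le Cb_k$ samples of order $k$. Multiplying gives the sample counts.
\end{proof}

\section{Hard Functions in Fixed Dimension}\label{sec:lower}

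In this section $m\ge24$, and points are written as $(t,y)\in\R\times\R^{m-1}$. The notation is independent of Section~\ref{sec:upper}.

The hard function has a valley that descends in the direction of increasing $t$, cut into a background that rises in that direction. Hiding a stationary point at the end of a path is the approach of \cite{Vav,BM,HZ}, and recursively nested paths are used against exact oracles in \cite{FD,SB}. Noise raises a further difficulty. The valley becomes deep, and a deep valley is visible from very few samples. To force the algorithm to keep averaging, we repeatedly widen the valley into a chamber and start a new, shallow valley on its floor. The narrow exit of the chamber lies at the end of this inner valley. The relative losses at the successive levels of the recursion will be summable.

\emph{Bumps.} Fix a $C^\infty$ function $\chi$ with $\chi=0$ on $(-\infty,1/3]$, $\chi=1$ on $[2/3,\infty)$, and $\chi'>0$ in between. Put
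\[
\psi_{c,r}(y)=1-\chi(\norm{y-c}/r).
\]
This bump equals $1$ for $\norm{y-c}\le r/3$ and vanishes for $\norm{y-c}\ge2r/3$.

\emph{Scales.} Let $\ell_*$ be a sufficiently large constant. In Sections~\ref{sec:det} and~\ref{sec:stoch}, the constants $C$ and $c_0$ depend neither on $\ell_*$ nor on the level. Given a top length $\ell_J\ge\ell_*$, set $\ell_{j-1}=\ell_j^{5/6}$, with $J$ chosen so that $\ell_*\le\ell_0<\ell_*^{6/5}$. Let $h_j=\ell_j^{1/2}$ and $w_j=\ell_j^{4/5}$. At level $j$ we drop the index and mark quantities of level $j-1$ with a prime. Then
\begin{equation}\label{scales}
h'=\ell^{5/12},\quad h=\ell^{1/2},\quad w'=\ell^{2/3},\quad w=\ell^{4/5},\quad \ell'=\ell^{5/6},\quad \ell
\end{equation}
is an increasing list. For large $\ell_*$, its consecutive ratios are at least $100$. Set $W=7w'$ and
\[
\alpha(t)=\ell+2\int_0^t\big(1-\chi(s-\ell)\big)\,ds .
\]
Thus $\alpha(t)=\ell+2t$ for $t\le\ell+1/3$, and $\alpha\le3\ell+2$ everywhere.

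\emph{Gadgets.} A \emph{level-$j$ gadget} is a random function $G$ on $[0,\infty)\times\R^{m-1}$ together with a random \emph{exit} $e$. Let $n=0$ if $j=0$, and let $n=\lfloor(\ell-w)/(\ell'+4w)\rfloor$ otherwise. Draw, all independently, points $c_1,\dots,c_{n+1}$ uniform in $B(0,w)\subset\R^{m-1}$ and level-$(j-1)$ gadgets $G^1,\dots,G^n$ with exits $e'_1,\dots,e'_n$. Put
\[
e_0=0,\qquad e_k=c_k+e'_k\quad(1\le k\le n),\qquad e=c_{n+1}.
\]

Starting at $t=0$, there are $n$ consecutive \emph{stages}, each made of five \emph{phases}. The third phase has duration $\ell'$, and the others have duration $w$. Phases are half-open intervals. In stage $k$, let $s_k$ be the starting time of the third phase, and put
\[
A=\ell+2s_k-\ell',\qquad a(t)=\ell'+2(t-s_k).
\]
Then $A+a(t)=\alpha(t)$. In a phase that starts at $t_0$, write $\lambda=\chi((t-t_0)/w)$. In stage $k$, the function $G$ is given in turn by
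\[
\begin{array}{ll}
\text{\emph{travel}:}&\alpha\,\psi_{(1-\lambda)e_{k-1}+\lambda c_k,\;h},\\[3pt]
\text{\emph{open}:}&A\,\psi_{c_k,\;(1-\lambda)h+\lambda W}+a\,\psi_{c_k,\;(1-\lambda)h+\lambda h'},\\[3pt]
\text{\emph{inner}:}&A\,\psi_{c_k,W}+G^k(t-s_k,\,y-c_k),\\[3pt]
\text{\emph{close}:}&A\big[(1-\lambda)\psi_{c_k,W}+\lambda\psi_{e_k,h}\big]+a\,\psi_{e_k,h'},\\[3pt]
\text{\emph{merge}:}&A\,\psi_{e_k,h}+a\,\psi_{e_k,\;(1-\lambda)h'+\lambda h}.
\end{array}
\]
After stage $n$, the travel formula with $k=n+1$ applies for all remaining times. We call this travel phase $n+1$. It starts no later than $\ell-w$.

\subsection{Deterministic Properties of the Construction}\label{sec:det}

The following lemma excludes stationary points on the walls of the valley. A dot denotes a derivative in $t$.

\begin{lemma}[Concentric bumps have no stationary points]\label{lem:conc}
Let $V=12\max\chi'$ and $G=A\psi_{p(t),R(t)}+a(t)\psi_{p(t),r(t)}$. Suppose that $A\ge0$ is constant, $\dot a=2$, $a\ge r$, and $\norm{\dot p},|\dot R|,|\dot r|\le V$. Then $\norm{\nabla(t-G)}\ge c_0$, where $c_0\in(0,1]$ depends only on $\chi$.
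\end{lemma}
\begin{proof}
The $y$-gradients of both bumps are nonnegative multiples of $p-y$. Hence
\[
g:=\norm{\nabla_yG}=A\norm{\nabla_y\psi_{p,R}}+a\norm{\nabla_y\psi_{p,r}}.
\]
Each bump $\psi$ satisfies $|\partial_t\psi|\le2V\norm{\nabla_y\psi}$, so
\[
\big|\partial_t(t-G)-(1-2\psi_{p,r})\big|\le2Vg .
\]
If $\psi_{p,r}\notin[1/4,3/4]$, this gives $|\partial_t(t-G)|+2Vg\ge1/2$. Otherwise, since $a\ge r$, the number $g$ is at least the minimum of $\chi'$ on $\{1/4\le\chi\le3/4\}$, which is positive.
\end{proof}

\begin{lemma}[Properties of a gadget]\label{lem:gadget}
Every realization of a gadget is $C^\infty$ and satisfies:
\begin{itemize}
\item[(i)] $G=(\ell+2t)\psi_{0,h}$ near $t=0$, and $G=(\ell+2t)\psi_{e,h}$ near $t=\ell$.
\item[(ii)] $0\le G\le\alpha(t)$, and $G=0$ for $\norm y\ge2w$.
\item[(iii)] $\norm{\nabla G}\le C\ell$, and $\norm{\nabla^iG}\le C$ for $2\le i\le q+1$.
\item[(iv)] $\norm{\nabla(t-G)}\ge c_0$ for $0\le t\le\ell$.
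\end{itemize}
\end{lemma}
\begin{proof}
We use induction on the level. The factor $\lambda$ is constant near the ends of each phase in which it appears. By (i) for $G^k$ and the identity $A+a=\alpha$, consecutive formulas agree near their common endpoint. This proves smoothness and (i). Part (ii) follows from the formulas, \eqref{scales}, and (ii) for $G^k$. We will also use $0\le A\le3\ell$ and $\ell'/2\le a\le4\ell'$, which hold throughout each stage.

Consider a phase other than the inner one. Each term of $G$ is an amplitude times a bump $\psi_{p(t),r(t)}$, possibly multiplied by $\lambda$ or $1-\lambda$. Here $1\le r\le w$. For $i\ge1$, the $i$th derivatives of $p$ and $r$ are at most $Cw^{1-i}$, and that of $\lambda$ is at most $Cw^{-i}$. Rescaling $(t,y)$ by the current value of $r$ shows that the bump, with its factor $\lambda$ or $1-\lambda$, has $i$th derivative at most $Cr^{-i}$. The amplitude has bounded derivatives and is at most $4\min\{r^2,\ell\}$. Indeed, $\alpha$ and $A$ multiply only bumps of radius at least $h$, and $a$ multiplies only bumps of radius at least $h'$. The product rule proves (iii) in these phases.

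In the inner phase, $A\psi_{c_k,W}$ is locally constant where $\norm{y-c_k}<7w'/3$. There (iii) and (iv) are inherited from $G^k$ with the same constants. Where $\norm{y-c_k}>2w'$, the term $G^k$ vanishes locally. There (iii) follows from the bump estimate, and $\partial_t(t-G)=1$. These two regions cover the phase, so the constants do not grow with the level.

In the travel, open and merge phases, (iv) follows from Lemma~\ref{lem:conc}, since $\alpha\ge h$ and $a\ge h$. In the close phase, $\psi_{e_k,h}\le\psi_{c_k,W}$ because $w'+h\le W/3$. Where $\norm{y-e_k}<h/3$, the square bracket is identically $1$, and Lemma~\ref{lem:conc} applies to the remaining term. Elsewhere that term vanishes locally, and
\[
\partial_t(t-G)=1+A\dot\lambda\,(\psi_{c_k,W}-\psi_{e_k,h})\ge1.\qedhere
\]
\end{proof}

We now extend a top-level gadget to all of $\R^m$. With $\ell=\ell_J$, let
\[
\Phi(y)=\int_0^{\norm y}\chi(s-2w)\,ds,\qquad u(t)=\int_0^t\big(1-2\chi(-s-w)\big)\,ds,\qquad r(t)=h+(12w-h)\chi(-t/w),
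\]
and define
\[
F(t,y)=\Phi(y)+
\begin{cases}
t-G(t,y),&t\ge0,\\
u(t)-\big(\ell+t+u(t)\big)\psi_{0,r(t)}(y),&t<0.
\end{cases}
\]

\begin{lemma}[Stationary points reveal the exit]\label{lem:F}
The function $F$ is $C^\infty$, $\norm{\nabla^iF}\le C$ for $2\le i\le q+1$, and $F(0)-\inf F\le2\ell$. If $\norm{\nabla F(t,y)}<c_0$, then $\norm{y-e}\le h$.
\end{lemma}
\begin{proof}
We have $u(t)=t$ for $t\ge-w$, so the two formulas agree near $t=0$. For $t\le0$, the amplitude $\ell+t+u(t)$ lies in $[\ell-2w-2,\ell]$ and has bounded derivatives. The bump estimate in Lemma~\ref{lem:gadget} also applies with $r\le12w$, and the derivatives of $\Phi$ and $u$ are bounded. This proves the derivative bounds.

For $t\le0$, we have $F\ge\min\{u(t),-\ell-t\}\ge-\ell$. For $t\ge0$, we have $F\ge t-\alpha(t)\ge-2\ell-2$. Since $F(0)=-\ell$, the gap is at most $2\ell$.

For the last claim there are four ranges of $t$.
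\begin{itemize}
\item Let $t\le-w$. If $\norm y<4w$, then $\partial_tF=-1$. Otherwise the radial derivative of $F$ in $y$ is at least $1$.
\item Let $-w\le t\le0$. Lemma~\ref{lem:conc} gives $\norm{\nabla(F-\Phi)}\ge c_0$. Both $\nabla_y(F-\Phi)$ and $\nabla_y\Phi$ are nonnegative multiples of $y$, so $\norm{\nabla F}\ge c_0$.
\item Let $0\le t\le\ell$. If $\norm y\le2w$, then $\nabla\Phi=0$ and Lemma~\ref{lem:gadget}(iv) applies. Otherwise $\partial_tF=1$.
\item Let $t\ge\ell$. Then $\partial_tF=1$ unless $\norm{y-e}\le h$.\qedhere
\end{itemize}
\end{proof}

\subsection{Stochastic Properties of the Construction}\label{sec:stoch}

To treat all oracles at once, we assign a price to each. A query of order $i\le q$ at $x$ returns $\nabla^iG(x)$ plus independent centered Gaussian noise whose law depends only on $i$. We assume that there are \emph{prices} $\pi_i>0$ such that
\begin{equation}\label{price}
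\mathrm{KL}\big(\text{answer with mean }\mu\ \big\|\ \text{answer with mean }\tilde\mu\big)\le\pi_i\norm{\mu-\tilde\mu}^2 .
\end{equation}
An algorithm has \emph{cost at most $Q$} if the prices of its queries sum to at most $Q$, whatever answers it receives. Its \emph{transcript} consists of its random seed, its queries and the answers.

We use two standard facts. By the chain rule, the Kullback--Leibler divergence between two runs of an adaptive algorithm is the expected sum of the divergences of the individual answers, with the expectation taken under the first run. By Pinsker's inequality, total variation distance is at most $\sqrt{\mathrm{KL}/2}$.

Set $\kappa_*=\ell_*^{-5}$ and
\[
\delta_j=\ell_j^{-1/40},\qquad Q_0=\kappa_*\ell_0,\qquad Q_j=\big(1-\ell_j^{-1/50}\big)\frac{\ell_j}{\ell_{j-1}}Q_{j-1}.
\]
Since $\ell_j\ge\ell_*^{(6/5)^j}$, we have $\sum_j\ell_j^{-1/50}\le1/2$ for large $\ell_*$. Therefore
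\begin{equation}\label{Q}
\kappa_*\ell_j/2\le Q_j\le\ell_j\qquad\text{for all }j.
\end{equation}

\begin{lemma}[The exit stays hidden]\label{lem:hidden}
Suppose that every price is at most $\kappa_*$. Let $Y$ be the transcript of an algorithm of cost at most $Q_j$ that queries a level-$j$ gadget. Then the law of $(Y,e)$ is within total variation distance $\delta_j$ of a law under which $Y$ is a possible transcript, $e$ is uniform in $B(0,w_j)$, and the two are independent.
\end{lemma}

\begin{proof}
For $j=0$, compare with the experiment in which every answer is pure noise. There the transcript is independent of $e$. By Lemma~\ref{lem:gadget} and \eqref{price}, the divergence between the two experiments is at most $C\ell_0^2Q_0\le C/\ell_0$. Pinsker's inequality proves the claim.

Now let $j\ge1$ and assume the claim at level $j-1$. Write $Q'=Q_{j-1}$ and $\delta'=\delta_{j-1}=\ell^{-1/48}$. Note that
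\begin{equation}\label{n}
(1-C\ell^{-1/30})\,\ell^{1/6}\le n\le\ell^{1/6}=\ell/\ell'.
\end{equation}

\emph{Step 1: truncated gadgets.} For $1\le k\le n-1$, define $G^{[k]}$ as follows. It equals $G$ until the end of the inner phase of stage $k$. It equals $A(1-\lambda)\psi_{c_k,W}$ in the close phase of that stage, and it is zero afterwards. Its derivatives are taken phase by phase. It depends only on $c_1,\dots,c_k$ and $G^1,\dots,G^k$, and it involves $G^k$ only in the inner phase of stage $k$.

The derivatives of $G$ and $G^{[k]}$ of orders $0,\dots,q$ differ by at most $C\ell$. They agree outside the union of the following two sets.
\begin{itemize}
\item The set $\mathcal E_k$ consists of the points with $\norm{y-e_k}\le h$ in the close and merge phases of stage $k$, and the points with $y$ within $h$ of the moving center in travel phase $k+1$.
\item The set $\mathcal L_k$ consists of the points with $\norm{y-c_l}\le W$ in the non-travel phases of stages $l\ge k+1$, and the points with $y$ within $h$ of the moving center in travel phases $l\ge k+2$.
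\end{itemize}
The center in travel phase $l\ge2$ is $(1-\lambda)(c_{l-1}+e'_{l-1})+\lambda c_l$, and one of $\lambda$ and $1-\lambda$ is at least $1/2$. Fix $c_1,\dots,c_k$ and a point $x$. The phase containing $x$ is deterministic. Comparing volumes and using $m-1\ge23$, we get
\begin{equation}\label{hit}
\Pr(x\in\mathcal E_k)\le(2h/w')^{m-1}\le C\ell^{-23/6},\qquad
\Pr(x\in\mathcal L_k)\le(W/w)^{m-1}\le C\ell^{-46/15}.
\end{equation}
The first probability is over $(e'_k,c_{k+1})$. The second is over the variables with indices larger than $k$.

\emph{Step 2: a modified experiment.} Divide the run into \emph{rounds}. In round $k\le n-1$, queries are answered using $G^{[k]}$. This round ends just before the first query that would do one of the following:
\begin{itemize}
\item[(a)] raise the total price of the queries in the round above $Q'$;
\item[(b)] raise the total price of those queries in the round that lie in $\mathcal E_k$ above $\ell^{-5/2}$.
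\end{itemize}
That query is passed, unanswered, to the next round. Rounds may be empty. A round is \emph{lucky} if it ends with (b) true and (a) false. If round $n$ is reached, all remaining queries are answered using $G$.

Everything that happens before round $k$ is determined by the seed, the noise, $c_1,\dots,c_k$ and $G^1,\dots,G^{k-1}$. Condition on these hidden variables and on the history before round $k$. The remaining variables $G^k,c_{k+1},G^{k+1},\dots$ then keep their original joint law.

Define the \emph{extended round} by continuing to answer with $G^{[k]}$ while ignoring rule (b). The actual round is an initial part of the extended round. Under our conditioning, the extended round is an algorithm of cost at most $Q'$ that queries $G^k$, since answers outside the inner phase can be simulated from known quantities. Its transcript and $G^k$ are jointly independent of $c_{k+1},G^{k+1},c_{k+2},\dots$. We draw two conclusions.

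First, by \eqref{hit}, the expected total price of the queries of round $k$ that lie in $\mathcal L_k$ is at most $CQ'\ell^{-46/15}$.

Second, in a lucky round the extended round spends more than $\ell^{-5/2}$ in $\mathcal E_k$. By the induction hypothesis, we may treat its transcript as independent of $e'_k$ at the expense of $\delta'$ in probability. Markov's inequality, \eqref{Q} and \eqref{hit} then give
\begin{equation}\label{lucky}
\Pr(\text{round $k$ is lucky}\mid\text{the past})\le\delta'+CQ'\ell^{-23/6}\ell^{5/2}\le\delta'+C\ell^{-1/3}\le2\delta'.
\end{equation}

\emph{Step 3: the modified experiment is close to the true one.} In round $k\le n-1$, the two experiments have different answer laws only on $\mathcal E_k\cup\mathcal L_k$. Rule (b) limits the price spent in $\mathcal E_k$, and Step 2 bounds the expected price spent in $\mathcal L_k$. Consider the joint law of the hidden variables and the transcript. By the chain rule and $nQ'\le\ell$,
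\[
\mathrm{KL}(\text{modified}\,\|\,\text{true})\le C\ell^2\,n\big(\ell^{-5/2}+Q'\ell^{-46/15}\big)\le C\big(\ell^{-1/3}+\ell^{-1/15}\big).
\]
The total variation distance is therefore at most $C\ell^{-1/30}$.

\emph{Step 4: the last round is rarely reached.} By \eqref{lucky} and the Azuma--Hoeffding inequality, there are at most $3\delta'n$ lucky rounds, except with probability at most $\exp(-2\delta'^2n)\le\exp(-\ell^{1/8})$. Suppose that this bound on lucky rounds holds and that round $n$ is reached. Every earlier round that was not lucky ended by rule (a), so it spent more than $Q'-\kappa_*\ge(1-2/\ell')Q'$. By \eqref{n}, the total price is then at least
\[
(n-1-3\delta'n)(1-2/\ell')\,Q'\ge\big(1-C\ell^{-1/48}\big)\frac{\ell}{\ell'}\,Q'>Q_j ,
\]
where the last inequality holds for large $\ell_*$. This is impossible. Hence round $n$ is reached with probability at most $\exp(-\ell^{1/8})$.

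Finally, change the modified experiment so that round $n$ is answered with pure noise. This changes its law by at most $\exp(-\ell^{1/8})$ in total variation. Now no answer and no rule involves $c_{n+1}=e$, so the transcript is independent of $e$. The distance from the true experiment is at most $C\ell^{-1/30}+\exp(-\ell^{1/8})\le\delta_j$.
\end{proof}

\subsection{A Lower Bound at Each Length}

From now on $\ell_*$ is fixed. We use oracles that come from an expectation minimization problem. With the points $z_a$ of Section~\ref{sec:upper} and independent standard normal variables $d=(\xi_a,\xi'_a)_{a\le M}$, let
\begin{equation}\label{loss}
l(x,d)=\phi(x)+\sigma\sum_{a=1}^M\big(\xi_a\cos\langle z_a,x\rangle+\xi'_a\sin\langle z_a,x\rangle\big).
\end{equation}
At every $x$, the noise in $\nabla_x^il(x,d)$ has the law of $\sigma\sum_a\xi_az_a^{\otimes i}$. Fix $\sigma>0$ so small that its variance is at most $v^2$ for all $i\le q$. The tensors $z_a^{\otimes i}$ span the symmetric $i$-tensors, because no nonzero form of degree $i$ vanishes at all the $z_a$. The noise is therefore a nondegenerate Gaussian. Shifting the mean of an answer by $\mu$ gives divergence at most $K\norm\mu^2$, for a constant $K$.

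\begin{theorem}\label{thm:lower}
Let $m\ge24$. There are constants $c_1,\epsilon_0>0$ such that, for $\epsilon\le\epsilon_0$, every feasible budget satisfies
\begin{equation}\label{scaleineq}
\sum_{i=0}^q\frac{N_i}{\cN_i(\rho)}\ge c_1\qquad\text{for every }\rho\in[\epsilon^{1/q},1/\epsilon].
\end{equation}
This holds even if the algorithm only has to succeed for the oracles given by \eqref{loss}.
\end{theorem}
\begin{proof}
Let $\beta\in(0,1)$ be a small constant. Multiplying $\rho$ by a factor in $[\beta,1/\beta]$ changes each $\cN_i(\rho)$ by a bounded factor. It is therefore enough to treat $\rho\in[\epsilon^{1/q}/\beta,\beta/\epsilon]$, an interval that is nonempty for small $\epsilon$. Put
\[
\ell_J=\frac{c_0\Delta}{4\epsilon\rho},\qquad\phi(x)=\frac{2\epsilon\rho}{c_0}\,F(x/\rho).
\]
For small $\beta$, we have $\ell_J\ge\ell_*$. Lemma~\ref{lem:F} gives $\phi(0)-\inf\phi\le\Delta$ and, for $2\le i\le q+1$,
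\[
\norm{\nabla^i\phi}\le C\epsilon\rho^{1-i}\le C\max\{\epsilon,\beta^q\}\le L,
\]
provided that $\beta$ and $\epsilon_0$ are small. So every realization of $\phi$ satisfies Assumption~\ref{ass}.

The only random part of $F$ is $G$. After rescaling and subtracting known terms, a sample of order $i$ can be simulated by at most one query to $G$, with price
\[
\pi_i=4Kc_0^{-2}\,\epsilon^2\rho^{2-2i}.
\]
For $0\le i\le q$, we have $\epsilon\rho^{1-i}\le\max\{\epsilon,\beta\}$. Hence all prices are at most $\kappa_*$ when $\beta$ and $\epsilon_0$ are small.

Suppose that $\sum_iN_i\pi_i\le\kappa_*\ell_J/2$. By \eqref{Q}, Lemma~\ref{lem:hidden} applies. By Lemma~\ref{lem:F}, an $\epsilon$-stationary output $\hat x=\rho\cdot(t,y)$ must satisfy $\norm{y-e}\le h_J$. The probability of success, averaged over $F$, is thus at most
\[
\delta_J+(h_J/w_J)^{m-1}<1/2 .
\]
This contradicts feasibility. Therefore $\sum_iN_i\pi_i>\kappa_*\ell_J/2$. Substituting the values of $\pi_i$ and $\ell_J$ bounds $\sum_iN_i\epsilon^3\rho^{3-2i}$ from below by a positive constant, which is \eqref{scaleineq}.
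\end{proof}

\section{Sample Complexity}\label{sec:sample}

Theorem~\ref{thm:lower} requires a budget to be adequate at every length, while Algorithm~\ref{alg} uses one chosen length. The two match because $\cN_0$ and $\cN_1$ decrease in $\rho$ and all the other $\cN_i$ increase.

\begin{theorem}[Characterization of feasible budgets]\label{thm:main}
Consider Assumption~\ref{ass} and the sampling oracles of Section 1. There are positive constants $c,C,\epsilon_0$, depending only on $m,q,\Delta,L,v$, such that the following hold for $\epsilon\le\epsilon_0$.
\begin{itemize}
\item[(i)] For every $m\ge1$, each $C$-covering budget is feasible. If $q\ge2$, the same budget suffices to obtain both $\norm{\nabla\phi(\hat x)}\le\epsilon$ and $\lambda_{\min}(\nabla^2\phi(\hat x))\ge-\epsilon^{1-1/q}$ with probability at least $2/3$.
\item[(ii)] For every $m\ge24$, each feasible budget is $c$-covering.
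\end{itemize}
\end{theorem}
\begin{proof}
(i) Take $\rho$ and $j$ from Definition~\ref{def:cover}. Let $\eta$ be the largest integer power of $2$ that is at most $\epsilon^{1/q}/C_1$. Then $C_1\eta^q\le\epsilon$, and $C_1\eta^{q-1}\le\epsilon^{1-1/q}$ if $q\ge2$. If $\rho=\epsilon^{1/q}$, run the one-oracle version, for which $R=\eta$. Otherwise take $k$ from condition (B) and set $S=\lceil\rho/\eta\rceil$, so that $\rho\le R\le2\rho$. In both cases $R\le2/\epsilon\le\eta^{-q}$, and $R$ is within a constant factor of $\rho$. Theorem~\ref{thm:upper} gives the required accuracy with at most $C\cN_i(\rho)$ samples of each order used.

(ii) We first show that a feasible budget with $N_0=0$ has $N_1\ge\epsilon^{-2}/(72K)$. Consider
\[
\phi_\pm(x)=\tfrac L2\norm x^2\pm2\epsilon x_1
\]
with the oracles \eqref{loss}. Both functions satisfy Assumption~\ref{ass} for small $\epsilon$, and they have no common $\epsilon$-stationary point. The two laws of the output must therefore be at total variation distance at least $1/3$. Samples of order $2$ or more have the same law for both functions, so the divergence is at most $16K\epsilon^2N_1$. Pinsker's inequality gives the claim.

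Set $c=\min\{1,\,1/(72K),\,c_1/(q+1)\}$. Let $\rho^*$ be the largest $\rho\in[\epsilon^{1/q},1/\epsilon]$ for which condition (B) holds with $\kappa=c$. It remains to verify (A) at $\rho^*$.

If $\rho^*=1/\epsilon$, then $\cN_0(\rho^*)=1$ and $\cN_1(\rho^*)=\epsilon^{-2}$, so (A) follows from the claim just proved. Otherwise, for $\rho\in(\rho^*,1/\epsilon]$ we have $N_k<c\,\cN_k(\rho)$ for all $k\ge2$. Inequality \eqref{scaleineq} then gives
\[
\frac{N_0}{\cN_0(\rho)}+\frac{N_1}{\cN_1(\rho)}\ge c_1-(q-1)c\ge2c .
\]
Letting $\rho$ decrease to $\rho^*$ proves (A).
\end{proof}

\begin{corollary}[Function, gradient and Hessian samples]\label{cor:two}
Let $q=2$, $m\ge24$ and $\epsilon\le\epsilon_0$. Put $\bar N_2=\min\{\max\{N_2,\epsilon^{-5/2}\},\epsilon^{-4}\}$ and
\[
I(N)=\max\big\{\epsilon^{6}N_1\bar N_2,\ \epsilon^{12}N_0\bar N_2^{\,3}\big\}.
\]
There are constants $c',C'>0$ such that $N$ is infeasible if $I(N)<c'$ and feasible if $I(N)\ge C'$. In the latter case, an $(\epsilon,\sqrt\epsilon)$ second-order stationary point can be found within the budget with probability at least $2/3$.
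\end{corollary}
\begin{proof}
We may assume $c\le1\le C$. If $N$ is $c$-covering, then (B) gives $\rho\le\epsilon^3\bar N_2/c$, and (A) then gives $I(N)\ge c^4$. Conversely, suppose $I(N)\ge C^4$, and take $\rho=\max\{\sqrt\epsilon,\epsilon^3\bar N_2/C\}\le1/\epsilon$. Condition (A) holds with $\kappa=C$. If $\rho>\sqrt\epsilon$, then $\bar N_2>\epsilon^{-5/2}$, so $N_2\ge\bar N_2=C\cN_2(\rho)$. Thus (B) holds as well.
\end{proof}

\begin{corollary}[Total sample complexity]\label{cor:total}
Let $m\ge24$ and $\epsilon\le\epsilon_0$. When only certain orders may be sampled, the least value of $\sum_iN_i$ over feasible budgets is as follows.
\[
\begin{array}{l|c}
\text{available orders}&\text{total number of samples}\\\hline
\rule{0pt}{12pt}0\text{ only}&\Theta(\epsilon^{-3-3/q})\\
1\text{ only, or }0\text{ and }1&\Theta(\epsilon^{-3-1/q})\\
\text{at least one of }0,1\text{ and at least one of }2,\dots,q&\Theta(\epsilon^{-3})\\
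\text{neither }0\text{ nor }1&\text{no feasible budget}
\end{array}
\]
\end{corollary}
\begin{proof}
In the first two rows, (B) forces $\rho=\epsilon^{1/q}$. In the third row, take $\rho=1$ in Theorem~\ref{thm:main}(i) and in \eqref{scaleineq}. In the last row, (A) fails.
\end{proof}

\begin{remark}
We compare these results with the SARC bounds of \cite{SX}, for $q=2$ and $m\ge24$.
\begin{itemize}
\item Any method that takes $O(\epsilon^{-5/2})$ Hessian samples needs $\Omega(\epsilon^{-7/2})$ gradient samples or $\Omega(\epsilon^{-9/2})$ function samples. No method using fresh samples can therefore improve the order of all three SARC counts. On the other hand, either of the last two counts is sufficient by itself.
\item Multiplying the Hessian count of SARC by a factor $s\in[1,\epsilon^{-3/2}]$ divides the required number of gradient samples by $s$. If function values are used in place of gradients, it divides their required number by $s^3$. Both rates of exchange are optimal.
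\item Like SARC, Algorithm~\ref{alg} does not need the Lipschitz constants. Given only a budget, one can run it with the smallest power of two $\eta$ for which some version and some choice of $S,j,k$ with $R\le\eta^{-q}$ fit the budget. The proof of Theorem~\ref{thm:main}(i) applies to this choice. The iteration bounds of \cite{SX} also allow biased and occasionally corrupted estimates, which our upper bound does not cover.
\end{itemize}
\end{remark}

\begin{remark}
The threshold $24$ and the constants have not been optimized, and we do not claim that covering is necessary in smaller dimensions. The lower bound also relies on fresh samples. With common random numbers and smooth sample functions, finite differences of function values can imitate samples of higher order.
\end{remark}

\end{document}
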